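# Redundant Units in Gaussian Noise: A Short Proof of the Tail Formula

Claude

*Autonomous unpublished manuscript*

A hidden unit fitted to pure noise reduces the squared error by a random amount $S$. Owen (1993) argued heuristically that, for a large sample with $d$ spherical Gaussian inputs, the right tail of $S$ is $2\delta^{(d-1)/2}$ times that for a linear unit, with an explicit $\delta$. We prove this for Owen's Gaussian process model, as a limit in the far tail with $d\ge2$ fixed. The activation function need only be locally absolutely continuous, with the unit and its first derivative square integrable. The factor 2 must be dropped when opposite directions give the same fit.

The limit can also be obtained from known results on Gaussian fields. Our contribution is a short proof, which compares the unit with a linear unit on finitely many fixed patches. Slepian's inequality is the only result that it takes from the theory of Gaussian processes.

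## 1 Introduction.

This note gives an elementary proof of the main formula in Owen (1993), on the chance that one hidden unit finds large structure in noise.

That report has three stages. Its (3.3) is a general tail approximation involving a matrix $\Lambda$, based on the Poisson clumping heuristic of Aldous (1989). Its displayed Theorem, equation (3.5), evaluates $\Lambda$. Its main conclusion, (4.10), specializes these to $d$ Gaussian inputs. We prove all three, reading the approximations as asymptotic equalities in the tail and supplying the identifiability condition that they need.

Section 2 sets up the problem and finds $\Lambda$. Section 3 proves the general tail formula and contains all of the probabilistic work. Section 4 deduces the dimension effect, and Section 5 has examples. Section 6 compares the proof with earlier ones. Two routine verifications are carried out in Section 7.

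## 2 Redundant Units.

Let $Y_i=A(X_i)\beta+\epsilon_i$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors. We add a redundant term $\omega\phi(X,\theta)$ to this linear model. Let $M$ project onto the columns of the original design. Put
$$\langle g,h\rangle=g'(I-M)h/n,$$
and identify vectors that have the same residual. Write $\phi$ for the vector of values $\phi(X_i,\theta)$, assume $\|\phi\|>0$, and set
$$u(\theta)=\phi/\|\phi\|.$$

For fixed $\theta$, least squares lowers the sum of squared errors by $\sigma^2Z(\theta)^2$, where $Z(\theta)=n^{1/2}\langle\epsilon,u(\theta)\rangle/\sigma$. So $Z$ is a centered Gaussian process, and the reduction $S$ from searching a set $\Theta$ is described by
$$E\,Z(\theta)Z(\vartheta)=\langle u(\theta),u(\vartheta)\rangle,\qquad S=\sigma^2\sup_{\theta\in\Theta}Z(\theta)^2. \tag{2.1}$$

Owen's large sample model replaces sample averages by expectations over $X$. Then $\langle g,h\rangle$ is the $L^2$ inner product of the residuals of $g$ and $h$ after projection on the components of $A(X)$, and (2.1) defines $Z$ and $S$. To cover both settings, we let $u$ take values among the unit vectors of any Hilbert space. Suprema are taken over countable dense sets. For continuous $u$ the choice of that set affects only a null event.

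Let subscripts $r,s$ denote partial derivatives in $\theta$, and define $\Lambda_{rs}=\langle u_r,u_s\rangle$. Owen's displayed Theorem is the following.

**Proposition.** *If $\phi$ is differentiable and $\gamma_r=\langle\phi_r,\phi\rangle/\langle\phi,\phi\rangle$, then*
$$\Lambda_{rs}=\frac{\langle\phi_r-\gamma_r\phi,\ \phi_s-\gamma_s\phi\rangle}{\langle\phi,\phi\rangle}=\frac{\langle\phi_r,\phi_s\rangle}{\langle\phi,\phi\rangle}-\gamma_r\gamma_s. \tag{2.2}$$
*If $\phi$ is twice differentiable, $-\Lambda$ is the Hessian in $\theta$ of $\operatorname{cor}(Z(\theta),Z(\vartheta))$ at $\theta=\vartheta$.*

**Proof.** The quotient rule gives $u_r=(\phi_r-\gamma_r\phi)/\|\phi\|$, and hence (2.2). The correlation is $1-\|u(\theta)-u(\vartheta)\|^2/2$. Its Hessian has entries $-\langle u_r,u_s\rangle-\langle u_{rs},u(\theta)-u(\vartheta)\rangle$, and the last term vanishes at $\theta=\vartheta$. ∎

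This calculation is classical. The view of a nonlinear regressor as a point moving on a sphere goes back to Hotelling (1939).

## 3 Comparison With a Linear Unit.

Let $\Theta$ be a compact subset of a smooth $p$ dimensional submanifold of a Euclidean space, with $p\ge1$. Compact subsets of $\mathbb R^p$ are included. Let $\nu$ be surface measure. Compute $\Lambda$ in orthonormal tangent directions, write $|\Lambda|$ for its determinant, and put
$$\operatorname{vol}(C)=\int_C|\Lambda|^{1/2}\,d\nu .$$

Let $a_p$ be the area of the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, let $\varphi$ be the standard normal density, and let $Q_k(x)=P(\chi^2_{(k)}>x^2)$. By l'Hôpital's rule, as $x\to\infty$,
$$Q_{p+1}(x)\sim a_p(2\pi)^{-p/2}x^{p-1}\varphi(x). \tag{3.1}$$
In particular,
$$Q_k(x/\kappa)=o(Q_l(x))\qquad\text{for all }k,l\ge1\text{ and }0<\kappa<1. \tag{3.2}$$
We measure tails against that of a linear unit, through
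$$T_x(C)=a_p\,P\Big(\sup_{C}Z>x\Big)\Big/Q_{p+1}(x).$$

We use the inequality of Slepian (1962). If $(Z_i)$ and $(\tilde Z_i)$ are centered Gaussian vectors with unit variances, and $E(Z_i-Z_j)^2\le E(\tilde Z_i-\tilde Z_j)^2$ for all $i,j$, then for every $x$,
$$P(\max_i Z_i>x)\le P(\max_i\tilde Z_i>x).$$
Monotone convergence extends this to countable index sets.

**Theorem 1.** *Let $u$ be a continuously differentiable map from a neighborhood of $\Theta$ in the manifold to the unit vectors of a Hilbert space. Let $Z$ be the centered Gaussian process in (2.1). As $x\to\infty$:*

*(a) $\limsup T_x(\Theta)\le\operatorname{vol}(\Theta)$.*

*(b) If $u$ is one to one once a $\nu$-null set is removed from $\Theta$, then $T_x(\Theta)\to\operatorname{vol}(\Theta)$.*

**Proof.** *Step 1: the linear unit.* Let $g$ be standard Gaussian in $\mathbb R^{p+1}$ and let $K\subset\mathbb S^p$ be compact. We claim that
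$$a_p\,P\Big(\max_{b\in K}g'b>x\Big)\Big/Q_{p+1}(x)\to\operatorname{area}(K). \tag{3.3}$$
Write $g=Re$, where $R=|g|$ and $e$ is uniform on $\mathbb S^p$, independently of $R$. For $0<\kappa<1$ let $K_\kappa=\{e\in\mathbb S^p:\max_{b\in K}e'b\ge\kappa\}$. For $x>0$,
$$\{R>x,\ e\in K\}\subset\Big\{\max_{b\in K}g'b>x\Big\}\subset\{R>x,\ e\in K_\kappa\}\cup\{R>x/\kappa\}.$$
The last event is negligible by (3.2), and $K_\kappa$ decreases to $K$ as $\kappa\uparrow1$. This proves (3.3).

*Step 2: a small patch.* Fix $\eta>0$. We claim that each $\theta_0\in\Theta$ has a neighborhood whose compact subsets $C$ all satisfy
$$\operatorname{vol}(C)-\eta\nu(C)\le\liminf T_x(C)\le\limsup T_x(C)\le\operatorname{vol}(C)+\eta\nu(C). \tag{3.4}$$

Take coordinates $t\in\mathbb R^p$ by projecting orthogonally onto the tangent space at $\theta_0$, with $t=0$ at $\theta_0$. Put $\Lambda_0=\Lambda(\theta_0)$. For a positive definite matrix $B$ and small $t$, define the one to one map
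$$v(t)=\big(Bt,\ (1-|Bt|^2)^{1/2}\big)\in\mathbb S^p .$$
Then $\operatorname{area}(v(C))=\int_CJ\,d\nu$, where the Jacobian $J$ is continuous and $J(\theta_0)=|B|$. Since $u$ and $v$ are continuously differentiable, the mean value inequality gives, as $s,t\to0$,
$$\begin{aligned}\|u(t)-u(s)\|^2&=(t-s)'\Lambda_0(t-s)+o(|t-s|^2),\\ |v(t)-v(s)|^2&=(t-s)'B^2(t-s)+o(|t-s|^2).\end{aligned}$$

Choose $B^2=\Lambda_0+\lambda I$, with $\lambda>0$ so small that $|B|<|\Lambda_0|^{1/2}+\eta$. On a small enough neighborhood,
$$\|u(t)-u(s)\|\le|v(t)-v(s)|\qquad\text{and}\qquad J\le|\Lambda|^{1/2}+\eta .$$
Slepian's inequality bounds the tail of $\sup_CZ$ by that of $\max_Cg'v$. Now (3.3), with $K=v(C)$, gives the upper bound in (3.4).

If $\Lambda_0$ is nonsingular, choose instead $B^2=\Lambda_0-\lambda I$ with $\lambda>0$ small. Near $\theta_0$ the distance inequality is reversed and $J\ge|\Lambda|^{1/2}-\eta$, which gives the lower bound. If $\Lambda_0$ is singular, then $|\Lambda|^{1/2}\le\eta$ nearby and the lower bound is trivial.

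*Step 3: the upper bound.* Cover $\Theta$ by finitely many open coordinate balls $O_i$, each with closure inside a neighborhood from Step 2. The compact sets
$$C_i=(\Theta\cap\overline{O_i})\setminus\bigcup_{j<i}O_j$$
cover $\Theta$. They overlap only on the boundaries of the balls, which are null. The union bound and (3.4) give $\limsup T_x(\Theta)\le\operatorname{vol}(\Theta)+\eta\nu(\Theta)$. Letting $\eta\to0$ proves (a), in every dimension $p$.

*Step 4: the lower bound.* By inner regularity, choose compact $D_i\subset C_i$ that avoid the overlaps and the exceptional null set, with $\sum_i\operatorname{vol}(D_i)\ge\operatorname{vol}(\Theta)-\eta$. The sets $u(D_i)$ are then disjoint. Let $E_i=\{\sup_{D_i}Z>x\}$.

Fix $i\ne j$. The midpoint of two distinct unit vectors has norm below 1. By compactness there is therefore a $\kappa<1$ such that $m=(u(\theta)+u(\vartheta))/2$ has $\|m\|<\kappa$ on a neighborhood of $D_i\times D_j$. Adding one coordinate to the Hilbert space gives a continuously differentiable family of unit vectors
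$$\big(m/\kappa,\ (1-\|m\|^2/\kappa^2)^{1/2}\big).$$
Its Gaussian process is
$$\frac{Z(\theta)+Z(\vartheta)}{2\kappa}+(1-\|m\|^2/\kappa^2)^{1/2}\,G,$$
with $G$ standard normal and independent of $Z$. On $E_i\cap E_j\cap\{G>0\}$ this process exceeds $x/\kappa$ somewhere in $D_i\times D_j$. So part (a) in dimension $2p$, followed by (3.2), gives
$$\tfrac12P(E_i\cap E_j)=O\big(Q_{2p+1}(x/\kappa)\big)=o\big(Q_{p+1}(x)\big).$$

The number of patches does not depend on $x$. Hence the inequality $P(\bigcup_i E_i)\ge\sum_iP(E_i)-\sum_{i<j}P(E_i\cap E_j)$ and (3.4) give
$$\liminf T_x(\Theta)\ge\operatorname{vol}(\Theta)-\eta-\eta\nu(\Theta).$$
Letting $\eta\to0$ proves (b). ∎

To pass from $Z$ to $S$, apply Theorem 1 to two disjoint copies of $\Theta$, using $u$ on one and $-u$ on the other. If $u(\theta)\ne\pm u(\vartheta)$ for all distinct $\theta,\vartheta$ outside a null set, we obtain
$$\lim_{y\to\infty}\frac{P(S>\sigma^2y)}{P(\chi^2_{(p+1)}>y)}=\frac{2\operatorname{vol}(\Theta)}{a_p}. \tag{3.5}$$
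When $\operatorname{vol}(\Theta)>0$, (3.1) turns this into
$$P(S>\sigma^2x^2)\sim2(2\pi)^{-p/2}x^{p-1}\varphi(x)\int_\Theta|\Lambda|^{1/2}d\nu .$$
This is the clumping formula, Owen's (3.3), in the form that he uses to reach (4.9).

## 4 Dimension Effect.

We now take the large sample model with $X\sim N(0,I_d)$, $d\ge2$, and $\Theta=\mathbb S^{d-1}$. The basis $A$ is empty ($A_0$), constant ($A_C$), or constant and linear ($A_L$). The unit is $\phi=\xi(\alpha)$. For a fixed radius $\rho\ge0$, projection units have $\alpha=X'\theta-\rho$ and radial basis units have $\alpha=|X-\rho\theta|^2$.

Let $\phi_1$ be the chain rule derivative of $\phi$ at $\theta_0=(0,\dots,0,1)'$ in the first coordinate direction, and put
$$\delta=\langle\phi_1,\phi_1\rangle/\langle\phi,\phi\rangle .$$
Call the unit *reversible* if $u(-\theta)=\pm u(\theta)$, so that opposite directions give the same fit. By rotational symmetry this holds for all $\theta$ or for none.

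**Theorem 2.** *In this model, let $\xi$ be locally absolutely continuous, on $\mathbb R$ for a projection unit and on $(0,\infty)$ for a radial basis unit. Suppose that $E\phi^2<\infty$, $E\phi_1^2<\infty$ and $\langle\phi,\phi\rangle>0$. Then, with $d$ and the unit fixed,*
$$\lim_{y\to\infty}\frac{P(S>\sigma^2y)}{P(\chi^2_{(d)}>y)}=\begin{cases}2\,\delta^{(d-1)/2}&\text{if the unit is not reversible,}\\[2pt] \delta^{(d-1)/2}&\text{if it is reversible.}\end{cases} \tag{4.1}$$

**Proof.** Section 7.1 checks that $u$ is continuously differentiable. Orthogonal maps preserve both the law of $X$ and the span of $A$. Hence $\|\phi\|$ is constant on $\Theta$, so that $\gamma_r=0$ in (2.2). For the same reason the quadratic form $\Lambda$ has one value on all unit tangent vectors. Therefore
$$\Lambda=\delta I_{d-1},\qquad \operatorname{vol}(\Theta)=a_{d-1}\,\delta^{(d-1)/2}.$$

If $\delta=0$, Theorem 1(a) applied to $\pm u$ gives (4.1). If $\delta>0$, Section 7.2 checks that $u(\theta)=\pm u(\vartheta)$ forces $\vartheta=\pm\theta$. For a unit that is not reversible, (3.5) then applies to the whole sphere. For a reversible unit, $S$ is unchanged if we search only a closed hemisphere. There (3.5) applies with half the volume, the equator being the null set. ∎

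It remains to evaluate $\delta$. Let $(c_0,c_1)$ be $(0,0)$, $(1,0)$ or $(1,1)$ for $A_0$, $A_C$ or $A_L$ respectively. The constant 1 and the coordinates of $X$ are orthonormal, so
$$\langle g,g\rangle=Eg^2-c_0(Eg)^2-c_1|E(Xg)|^2 .$$
Let $U$ be the last coordinate of $X$ and $V$ the first. At $\theta_0$, $\phi$ is even in every coordinate other than $U$, while $\phi_1$ is odd in $V$. Thus
$$\delta=\frac{E\phi_1^2-c_1(E\,V\phi_1)^2}{E\phi^2-c_0(E\phi)^2-c_1(E\,U\phi)^2}. \tag{4.2}$$

**4.1 Projection Units.** Here $\alpha=U-\rho$ and $\phi_1=\xi'(\alpha)V$. Since $U$ and $V$ are independent,
$$\delta=\frac{E\,\xi'(\alpha)^2-c_1(E\,\xi'(\alpha))^2}{E\,\xi(\alpha)^2-c_0(E\,\xi(\alpha))^2-c_1(E\,U\xi(\alpha))^2}. \tag{4.3}$$
This gives Owen's (4.3) through (4.5), none of which involves $d$.

**4.2 Radial Basis Units.** Here $\alpha=(U-\rho)^2+V^2+W$, where $W\sim\chi^2_{(d-2)}$ is independent of $(U,V)$ and $\chi^2_{(0)}$ means zero. Since $\phi_1=-2\rho\,\xi'(\alpha)V$,
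$$\delta=4\rho^2\,\frac{E\,\xi'(\alpha)^2V^2-c_1(E\,\xi'(\alpha)V^2)^2}{E\,\xi(\alpha)^2-c_0(E\,\xi(\alpha))^2-c_1(E\,U\xi(\alpha))^2}. \tag{4.4}$$
This gives Owen's (4.6) through (4.8). The denominators in the last two should be read as they appear here.

**4.3 Discussion.** Owen's (4.10) approximates $P(S>\sigma^2y)$ by
$$2\delta^{(d-1)/2}\Big(P(\chi^2_{(d)}>y)-P(\chi^2_{(d-2)}>y)\Big).$$
By (3.1) the second probability is negligible beside the first. So for $\delta>0$, the relative error of this approximation tends to zero exactly when the unit is not reversible. For a reversible unit the approximation counts each fit twice.

Theorem 2 gives no rate of convergence and no uniformity in $d$. It does not assess the accuracy of the formula at a moderate level such as the 95th percentile.

## 5 Examples.

For the linear unit $\xi(\alpha)=\alpha$ with $A_C$, we have $\delta=1$ and $S/\sigma^2$ is exactly $\chi^2_{(d)}$. This unit is reversible, so the second case of (4.1) cannot be omitted. The logistic sigmoid with $\rho=0$ and an intercept is also reversible.

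The crease $\xi(\alpha)=\max(\alpha,0)$ is not twice differentiable, but Theorem 2 applies to it without smoothing. At $\rho=0$, formula (4.3) gives $\delta=1$, $\pi/(\pi-1)$ and $\pi/(\pi-2)$ for $A_0$, $A_C$ and $A_L$. Only the last is reversible. The limits in (4.1) are
$$2,\qquad 2\Big(\frac{\pi}{\pi-1}\Big)^{(d-1)/2},\qquad\Big(\frac{\pi}{\pi-2}\Big)^{(d-1)/2}.$$

## 6 Conclusions.

The proof explains the dimension effect directly. On a small patch, a unit behaves like a linear unit with lengths multiplied by $\delta^{1/2}$. The tail of a linear unit measures area, and the patch has $d-1$ dimensions.

For nonsingular $\Lambda$ and regular $\Theta$, the limit in Theorem 1 is known. It belongs to the theory begun by Pickands (1969). See Piterbarg (1996), Chan and Lai (2006), Cheng and Xiao (2016) for spheres, and Cheng (2015) for manifolds. The most economical account of that method known to us is Section 2 of Dębicki, Hashorva and Rolski (2026). It uses blocks that shrink with the level, weak convergence of a conditioned process, Dudley's entropy bound, Gaussian concentration and a double sum over blocks. A limiting constant must then be evaluated. None of these is needed here, although that method also covers rough processes and ours does not.

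Tube formulas (Hotelling, 1939; Sun, 1993), Euler characteristics (Taylor, Takemura and Adler, 2005) and Rice formulas (Azaïs and Wschebor, 2009) give further terms. They work with second derivatives, which creases lack. Nardi, Siegmund and Yakir (2008) use a change of measure followed by approximation of local fields.

The ingredients of our proof have precedents. The closest is the comparison method of Piterbarg (1982, 1996), which relates smooth processes to cosine processes through a comparison identity. Local use of Slepian's inequality is standard. For instance, Piterbarg (2021) compares with stationary fields, whose tails come from the double sum. The polar decomposition in Step 1 is the usual start of the tube method. Averaging two values, as in Step 4, is also standard and is usually followed by Gaussian concentration, as in Cheng (2015). The idea that monotonicity under contractions determines surface area is due to Kolmogorov (1933).

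The saving comes from a combination that we have not seen elsewhere. The comparison process is linear, so its tail on any compact set is immediate and the patches can stay fixed. The upper bound, used in twice the dimension, then supplies the estimate needed for the lower bound.

## 7 Technical Details.

**7.1 Differentiability.** For $h$ tangent to the sphere at $\theta$, let
$$D(\theta,h)=c\,\xi'(\alpha(X,\theta))\,X'h,$$
with $c=1$ for projection units and $c=-2\rho$ for radial basis units. This is linear in $h$. For unit $h$ it is $\phi_1$ composed with an orthogonal map of $X$. Orthogonal maps act isometrically on Gaussian $L^2$. They also act continuously, as one sees on the dense set of continuous functions with compact support. So $D(\theta,h)$ lies in $L^2$ and is continuous in $(\theta,h)$.

Along a unit speed great circle $\theta(t)$, the function $\alpha(X,\theta(t))$ is smooth and piecewise monotone in $t$. For almost every $X$ it stays in the domain of $\xi$. Absolute continuity gives
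$$\phi(X,\theta(t))-\phi(X,\theta(0))=\int_0^tD(\theta(s),\dot\theta(s))\,ds .$$
By Fubini's theorem this also holds as an integral in $L^2$. Since $D$ is uniformly continuous on the unit tangent vectors, $\phi$ is continuously differentiable in $L^2$ with derivative $D$. Projecting out $A$ and dividing by the constant $\|\phi\|$ shows that $u$ is continuously differentiable.

**7.2 Coincident Fits.** Suppose that $\delta>0$ and $u(\theta)=\zeta u(\vartheta)$, with $\zeta=\pm1$ and $\vartheta\ne\pm\theta$. Since $\|\phi\|$ is constant,
$$\phi(X,\theta)-\zeta\phi(X,\vartheta)\ \text{ lies in the span of }A. \tag{7.1}$$
In particular this difference is affine in $X$. We first show that $\xi$ is affine.

For a projection unit, $\theta$ and $\vartheta$ are linearly independent. Varying $X'\theta$ with $X'\vartheta$ fixed in (7.1) shows that $\xi$ is affine.

For a radial basis unit, $\delta>0$ implies $\rho>0$. Put $f(X)=\xi(|X|^2)$, which is locally integrable. By (7.1), $f(X+h)-\zeta f(X)$ is affine for $h=\rho(\vartheta-\theta)$, and by rotation for every $h$ of that length. Since $d\ge2$, differences of two such vectors fill a ball about the origin. Subtracting, we find that $f(X+l)-f(X)$ is affine for every small $l$. The second distributional derivatives of $f$ are therefore constant. So $f$ is a radial polynomial of degree at most two, and $\xi$ is affine.

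In both cases $\phi(X,\theta)=q(X)+bX'\theta$, where $q$ is even and does not depend on $\theta$. Because $\delta>0$, we have $b\ne0$ and $A\ne A_L$. The function in (7.1) is then constant, so its odd part $bX'(\theta-\zeta\vartheta)$ vanishes. This contradicts $\vartheta\ne\pm\theta$.
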